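\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}[section]
\newcommand{\M}{\mathcal M}

\begin{document}
\title{\bf\Large How many replicates does the spatial extremal index require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} The spatial extremal index measures the clustering of high values of a random field. We study its estimation from $k$ independent replicates at $N$ sites, when the dependence is max-stable and the margins are continuous, unknown and site-specific. If nothing more is assumed, the critical number of replicates is $N/(\log N)^2$, up to a power of $\log\log N$. A rank-based estimator is uniformly consistent when $k(\log N)^2/N\to\infty$. When $k\le N/((\log N)^2(\log\log N)^{10})$, no procedure can asymptotically separate an index near $1$ from an index near $0$. If dependence is confined to a known graph of bounded degree without isolated sites, the minimax error has exact order $(k\log N)^{-1/2}$ for $2\le N\le e^k$, whereas known margins allow the order $(kN)^{-1/2}$. The optimal order is attained by a bias-corrected mean of local extremal indices, and is not attained by the plug-in estimator.

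{\bf Key Words:} Random field, max-stable process, spatial extremal index, ranks, minimax estimation
\end{quote}

\section{Introduction}

The damage done by storms, floods and heat waves depends greatly on whether they strike isolated locations or many locations at once. The records from which this must be judged have a characteristic shape. They cover thousands of stations or grid cells, but contain only a few dozen annual maxima at each. The distribution also varies from site to site, so the meaning of a high value has to be learned locally from those few observations.

For fields on a regular grid, clustering is summarized by the extremal index (\cite{LR}). Ferreira, Pereira and Martins (\cite{FPM}) carried this parameter over to non-stationary fields on irregular sets of sites. Under a long range and a local dependence condition they expressed it as a mean of local indices, and for max-stable fields they estimated it from the ranks of independent replicates. Further existence results and formulas can be found in \cite{AP,Has,PW,RS}.

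Two statistical questions arise from \cite{FPM}. Its authors point out that their dependence conditions are hard to check. Can the index be estimated without them? Also, the bias in their simulations barely changes when the number of sites grows from $72$ to $29768$. Can a better estimator make use of the additional sites? We answer both questions in the following setting.

Let $A$ be a set of $N$ sites. We denote by $\M(A)$ the class of fields $\{Z(x):x\in A\}$ that have continuous marginal distribution functions $F_x$ and are max-stable after standardization. That is, the standard exponential variables $T(x)=-\log F_x(Z(x))$ satisfy
\begin{equation}\label{ell}
P(T(x)>q_x,\ x\in A)=e^{-\ell(q)},\qquad \ell(q)=E\bigvee_{x\in A}q_xW(x),\qquad q\in[0,\infty)^A,
\end{equation}
for some variables $W(x)\ge0$ with unit mean. Here $\bigvee$ denotes the maximum. The extremal coefficient of $B\subset A$ is $\epsilon_B=E\bigvee_{x\in B}W(x)$, with $\epsilon_\emptyset=0$ (\cite{ST}).

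\begin{definition}
The spatial extremal index of a field in $\M(A)$ is $\theta_A=\epsilon_A/N$. The minimax risk over a class $\mathcal C\subset\M(A)$ is
$$R_k(\mathcal C)=\inf_{\widehat\theta}\ \sup_{Z\in\mathcal C}E|\widehat\theta-\theta_A|,$$
where $\widehat\theta$ ranges over all measurable functions of $k$ independent replicates $Z^{(1)},\dots,Z^{(k)}$.
\end{definition}

If each site exceeds its level with probability $\tau/N$, the probability of no exceedance is $(1-\tau/N)^{N\theta_A}$. So the index of \cite{FPM} is the limit of $\theta_A$ along a growing sequence of sets. The constant estimator $1/2$ shows that $R_k\le1/2$.

With known margins the problem is easy. The variable $\min_{x\in B}T(x)$ is exponential with rate $\epsilon_B$, as was used by Smith (\cite{Smith}). Hence, for $k\ge3$,
\begin{equation}\label{known}
(k-1)\Big/\sum_{i=1}^k\min_{x\in B}T^{(i)}(x)
\end{equation}
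is unbiased for $\epsilon_B$, with variance $\epsilon_B^2/(k-2)$. Taking $B=A$ gives an error $O(k^{-1/2})$ for $\theta_A$, whatever the number of sites.

Unknown margins change this completely. Theorem \ref{threshold} states that, as $N\to\infty$,
$$R_k(\M(A))\to0\ \text{ if }\ \frac{k(\log N)^2}{N}\to\infty,\qquad
R_k(\M(A))\to\frac12\ \text{ if }\ k\le\frac{N}{(\log N)^2(\log\log N)^{10}}.$$
Thus no mixing or local condition is needed, even with fewer replicates than sites, but slightly below the threshold no estimator improves on a constant in the worst case. Theorem \ref{local} concerns fields whose dependence is confined to a known graph of bounded degree without isolated sites. For these the minimax risk has order $(k\log N)^{-1/2}$ when $2\le N\le e^k$.

Rank-based estimation of extremal dependence is well understood in fixed dimension (\cite{GS}), also without differentiability (\cite{BSV}). The closest high-dimensional work that we know is that of B\"ucher et al.\ (\cite{BCEV}), who treat many low-dimensional margins simultaneously. The coefficient $\epsilon_A$ involves all the sites at once, and we know of no earlier determination of its sample complexity.

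Several of our tools come from elsewhere. Section 2 reduces the problem to decompounding (\cite{BG,BM}) and uses analytic continuation in the manner of \cite{MS,PSW}. Moment matching and polynomial bias correction for non-smooth functionals go back to \cite{LNS,CL}. The threshold resembles the $N/\log N$ threshold for estimating the size of a support (\cite{VV,WY}), and the persistent bias is an incidental parameter effect in the sense of \cite{NS}. The main new difficulty is that ranking couples all the replicates, so the lower bound has to control the joint law of the whole array of ranks.

Section 2 constructs the estimator for arbitrary dependence. Section 3 gives the corresponding impossibility result, and Section 4 deals with local dependence. Section 5 concludes, and all proofs of the numbered results are in the appendices. The letters $c$ and $C$ denote positive constants that may change from line to line. By \emph{the ranks} we mean the $N$ permutations that order $Z^{(1)}(x),\dots,Z^{(k)}(x)$, $x\in A$.

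\section{Estimation under arbitrary spatial dependence}

In this section we assume $k\le N$, since further replicates can be discarded. Put
$$h=\lfloor k/2\rfloor,\qquad \kappa=\frac{k(\log k)^2}{N},\qquad r=\Big\lfloor\frac{\kappa}{(\log\kappa)^2}\Big\rfloor,\qquad \mu=N\sum_{l=0}^{r-1}\frac1{h-l},$$
and suppose that $\kappa$ is large. At each site take as threshold the $r$th largest of the first $h$ observations. For $h<i\le2h$, let $S_i$ be the number of sites at which replicate $i$ exceeds the threshold.

The natural estimator of $\theta_A$ would use the frequency of the event $S_i=0$, whose probability is roughly $e^{-\mu\theta_A}$. When $\mu$ is much larger than $\log k$, this event is typically never seen. However, $S_i$ is close to a compound Poisson variable, and the exponent of its generating function belongs, with high probability, to
$$\mathcal P=\Big\{\psi(z)=\sum_{j=1}^Nv_j(1-z^j):\ v_j\ge0,\ \sum_{j=1}^Njv_j\le2\Big\}.$$
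The value $\psi(0)$ corresponds to the extremal index. The next lemma shows that it is controlled by the values near $z=1$, which can be estimated.

\begin{lem}\label{cont}
Let $s,\eta\in(0,1]$ and $\psi_1,\psi_2\in\mathcal P$. If $|\psi_1-\psi_2|\le\eta$ on $[1-s,1]$, then $|\psi_1(0)-\psi_2(0)|\le8\eta^{s/\pi}$.
\end{lem}

\begin{definition}
Let $\widehat\psi$ minimize
$$\sup_{0\le z\le1}\Big|\frac1h\sum_{i=h+1}^{2h}z^{S_i}-e^{-\mu\psi(z)}\Big|$$
over the compact set $\mathcal P$. The generating function estimator is $\widehat\theta_A=\widehat\psi(0)$.
\end{definition}

This estimator depends only on the ranks. It uses neither the positions of the sites nor any choice of neighborhoods.

\begin{prop}\label{upper}
There are absolute constants $C$ and $\kappa_0$ such that, if $k\le N$ and $\kappa\ge\kappa_0$, then
$$\sup_{Z\in\M(A)}E|\widehat\theta_A-\theta_A|\le C\,\frac{\log\kappa}{\sqrt\kappa}.$$
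\end{prop}

\section{Clustering that cannot be detected}

We now show that Proposition \ref{upper} uses almost the smallest possible number of replicates. The first step is that only ranks matter. The Ramsey argument behind it is adapted from \cite{MSM}.

\begin{lem}\label{ranks}
If $\mathcal C\subset\M(A)$ is closed under changes of the continuous margins, then $R_k(\mathcal C)$ is unchanged when the infimum is restricted to functions of the ranks.
\end{lem}

The fields that we compare have the L\'evy-frailty copulas of Mai and Scherer (\cite{MaS}).

\begin{definition}\label{shock}
Let $\lambda>0$ and let $\nu$ be a finite non-zero measure on $(0,\infty)$. The points $(t,j)$ of a Poisson process on $[0,\infty)\times(0,\infty)$ with intensity $\lambda\,dt\,\nu(dj)$ are called shocks, with time $t$ and size $j$. Put $H=\sum j\delta_t$. Given $H$, the sites receive independent Poisson processes of hits, each with intensity measure $H/N$. If $X(x)$ is the time of the first hit at $x$, we call $Z(x)=1/X(x)$ the shock field of $\nu$.
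\end{definition}

We have
$$P(X(x)>q_x,\ x\in A)=\exp\Big(-\lambda\iint\big(1-e^{-j\,\sharp\{x:\,q_x\ge t\}/N}\big)\,dt\,\nu(dj)\Big).$$
The exponent is homogeneous of degree one in $q$. So the shock field is max-stable, and
\begin{equation}\label{epsshock}
\epsilon_B=\frac{\int(1-e^{-j\,\sharp B/N})\,\nu(dj)}{\int(1-e^{-j/N})\,\nu(dj)}.
\end{equation}
The parameter $\lambda$ only fixes the unit of time.

A shock of size $j\ll N$ hits about $j$ sites on average. We need two size distributions that agree in many moments, although one produces isolated hits and the other produces large clusters.

\begin{lem}\label{fejer}
Let $m\ge1$ and $K\ge2$ be integers. There are probability measures $\rho_0,\rho_1$ on $[1/K,3K^3m^2]$ with the same moments of orders $1,\dots,m$, with mean at most $3K^2m$, and with
$$\rho_0(\{1/K\})=1-1/K,\qquad \rho_1([2K,\infty))=1.$$
\end{lem}

To hide the remaining difference, we add to both models a small proportion of \emph{smoothing shocks}. Take $m=\lceil\log N\rceil$, $K=\lceil\log\log N\rceil$, $J=K^4m$ and
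\begin{equation}\label{nu}
\nu_e(dj)=\Big(1-\frac1K\Big)\frac{\rho_e(dj)}{j}+\frac{2}{3KJ^2}\mathbf 1_{[J,2J]}(j)\,dj,\qquad e=0,1.
\end{equation}
Finally, put
$$k_N=\Big\lfloor\frac{N}{(\log N)^2(\log\log N)^{10}}\Big\rfloor.$$

\begin{prop}\label{indist}
As $N\to\infty$, the spatial extremal index of the shock field of $\nu_0$ tends to $1$, and that of the shock field of $\nu_1$ tends to $0$. For every $a>0$, the total variation distance between the laws of the ranks of $k\le k_N$ replicates of these two fields is $O(N^{-a})$.
\end{prop}

Combining the results above gives the threshold.

\begin{thm}\label{threshold}
Let $N=\sharp A\to\infty$ and let $k$ depend on $N$.
\begin{enumerate}
\item[(i)] If $k(\log N)^2/N\to\infty$, then $R_k(\M(A))\to0$.
\item[(ii)] If $k\le k_N$, then $R_k(\M(A))\to1/2$.
\end{enumerate}
\end{thm}

By \eqref{epsshock}, in both fields of Proposition \ref{indist} the local indices $\epsilon_{V\cup\{x\}}-\epsilon_V$ tend to $1$, uniformly over $x\notin V$ and $\sharp V\le\sqrt N$. The representation of $\theta_A$ as a mean of local indices is therefore asymptotically right for one field and wrong for the other. With $k\le k_N$ replicates, the ranks cannot tell which case holds.

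Shock fields are dependent over the whole of $A$. The same threshold appears for fields with a shorter range, with the area of dependence in the role of $N$.

\begin{cor}\label{grid}
Let $A_n=\{1,\dots,n\}^2$ and let $l_n$ be integers with $n^\gamma\le l_n=o(n)$ for some $\gamma>0$. Let $\mathcal C_n$ consist of the fields in $\M(A_n)$ for which $Z(x)$ and $Z(y)$ are independent whenever $\|x-y\|_\infty\ge l_n$. Then $R_k(\mathcal C_n)\to0$ if $k(\log l_n)^2/l_n^2\to\infty$, and $R_k(\mathcal C_n)\to1/2$ if $k\le l_n^2/((\log l_n)^2(\log\log l_n)^{11})$.
\end{cor}

\section{Estimation under local spatial dependence}

We turn to neighborhoods of bounded size, as in the simulation study of \cite{FPM}.

\begin{definition}
For a known graph $G$ on $A$, let $\M(A,G)$ consist of the fields in $\M(A)$ for which $Z(x)$ and $Z(y)$ are independent whenever $x\ne y$ are not adjacent.
\end{definition}

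For such a pair $\epsilon_{\{x,y\}}=2$, so $W(x)W(y)=0$ almost surely. By \eqref{ell}, the restrictions of the field to disjoint sets with no edge between them are then independent. Order the sites and let $V(x)$ be the set of neighbors of $x$ that come after it. Since $\epsilon_A=\sum_xE(W(x)-\bigvee_{y>x}W(y))_+$, the local formula of \cite{FPM} is exact on this class:
\begin{equation}\label{localformula}
\theta_A=\frac1N\sum_{x\in A}\big(\epsilon_{V(x)\cup\{x\}}-\epsilon_{V(x)}\big).
\end{equation}
With known margins and bounded degrees, inserting \eqref{known} in \eqref{localformula} gives an unbiased estimator with error $O((kN)^{-1/2})$. With unknown margins, averaging over the sites reduces the variance but not the bias.

\begin{ex}\label{plugin}
The estimator of \cite{FPM} replaces $\epsilon_B$ in \eqref{localformula} by $\overline M/(1-\overline M)$, where $\overline M$ is the mean over the replicates of $\bigvee_{x\in B}R_i(x)/(k+1)$ and $R_i(x)$ is the rank of $Z^{(i)}(x)$ at site $x$.

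Let $G$ consist of $N/2$ disjoint edges. On each edge $\{x,y\}$, independently, take $1/Z(x)=\min(E_0,E_1)$ and $1/Z(y)=\min(E_0,E_2)$, with independent standard exponential variables $E_l$. Write $U=F_x(Z^{(1)}(x))$ and $U'=F_y(Z^{(1)}(y))$. For $B=\{x,y\}$,
$$E\overline M=\frac12+\frac{E|R_1(x)-R_1(y)|}{2(k+1)}.$$
Given $(U,U')$, the difference $R_1(x)-R_1(y)$ is a sum of $k-1$ independent copies of a bounded variable with mean $U-U'$. The event $U=U'\in[1/3,2/3]$ has positive probability, and on it these variables are centered with variance $2(U-U^{3/2})\ge c$. Hence $E|R_1(x)-R_1(y)|\ge(k-1)E|U-U'|+c\sqrt k$, and $E\overline M\ge E(U\vee U')+c/\sqrt k$ for large $k$.

The map $t\mapsto t/(1-t)$ is convex, has slope at least one, and sends $E(U\vee U')$ to $\epsilon_B$. So the estimator of $\theta_A$ has bias at least $c/\sqrt k$ for large $k$, however large $N$ is. This agrees with Table 1 of \cite{FPM}, obtained for a related field. At $N=29768$, the biases reported there, multiplied by $\sqrt k$, are $0.24$, $0.29$ and $0.30$.
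\end{ex}

The bias can be reduced at the price of a larger variance, which the average over the sites then absorbs.

\begin{lem}\label{bias}
For each $d$ there is $C=C(d)$ with the following property. If $\sharp B\le d$, $s$ is an odd positive integer and $k\ge Cs$, then there is a function $\widehat\epsilon_B$ of the ranks at the sites of $B$ such that, for every field in $\M(A)$,
$$|E\widehat\epsilon_B-\epsilon_B|\le\frac{C}{\sqrt{ks}},\qquad E(\widehat\epsilon_B-\epsilon_B)^2\le\frac{C^s}{k}.$$
\end{lem}

The choice of $s$ of order $\log N$ turns out to be optimal.

\begin{thm}\label{local}
Suppose that all degrees of $G$ lie between $1$ and $D$, and that $2\le N\le e^k$. Then
$$\frac{c}{\sqrt{k\log N}}\le R_k(\M(A,G))\le\frac{C}{\sqrt{k\log N}},$$
where $c$ and $C$ depend only on $D$. The upper bound is attained by a function of the ranks. The lower bound remains true if the margins are known to be Fr\'echet with unit shape and only their scales are unknown.
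\end{thm}

\section{Conclusion}

Assuming common margins loses nothing in the probabilistic theory of the spatial extremal index, but it hides the main statistical cost. For independent replicates of a field with max-stable dependence and unknown continuous margins, about $N/(\log N)^2$ replicates are needed if the dependence is unrestricted. With known neighborhoods of bounded size, any $k\to\infty$ suffices, but in the range $N\le e^k$ additional sites reduce the worst-case error only by the factor $\sqrt{\log N}$.

Two points remain open. The two parts of Theorem \ref{threshold} differ by the factor $(\log\log N)^{10}$, whose exponent we have not optimized. We also do not know the exact rate in Theorem \ref{local} when $\log N$ is much larger than $k$.

\appendix
\section*{Appendix A: Proofs for Section 2}
\setcounter{section}{1}\setcounter{equation}{0}

\subsection*{Proof of Lemma \ref{cont}}

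The case $s=1$ is trivial. The polynomial $f=\psi_1-\psi_2$ satisfies $|f|\le8$ on the closed unit disc. In the disc slit along $[1-s,1]$, the harmonic measure of the slit seen from $0$ is
$$\omega=\frac2\pi\arcsin\frac{s}{2-s}\ge\frac s\pi$$
(\cite{GM}, Section III.9). Since $\log|f|$ is subharmonic, $|f(0)|\le\eta^\omega8^{1-\omega}\le8\eta^{s/\pi}$. \qed

\subsection*{Proof of Proposition \ref{upper}}

We have $\kappa\le(\log k)^2$. So, for $\kappa_0$ large, $1\le r\le h/2$ and $h\ge k/3$.

Let $q_x$ be the $r$th smallest of $T^{(1)}(x),\dots,T^{(h)}(x)$. It is a sum of independent exponential variables with rates $h,h-1,\dots,h-r+1$. Its mean $\bar q=\mu/N$ lies in $[r/h,2r/h]$, and its variance is at most $4\bar q^2/r$. Consequently
\begin{equation}\label{mu}
1\le\mu\le\frac{6(\log k)^2}{(\log\kappa)^2},\qquad E\Delta\le\frac2{\sqrt r},\quad\text{where}\quad\Delta=\frac1\mu\sum_{x\in A}|q_x-\bar q|.
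\end{equation}

Condition on $q=(q_x)$. By \eqref{ell}, a further replicate can be represented as $T(x)=\min_n\Gamma_n/W_n(x)$, where $(\Gamma_n)$ is a unit rate Poisson process and the $W_n$ are independent copies of $W$. Its set of exceedances is the union of the sets $B_n=\{x:\Gamma_n\le q_xW_n(x)\}$. For non-empty $B$, the numbers of indices with $B_n=B$ are independent Poisson variables. Their means $w_B$ satisfy
$$\sum_Bw_B=\ell(q),\qquad\sum_{B\ni x}w_B=q_x.$$
So $S^*=\sum_n\sharp B_n$ has generating function $e^{-\mu\psi}$, where $\psi(z)=\mu^{-1}\sum_Bw_B(1-z^{\sharp B})$. If $\Delta\le1$, then $\psi\in\mathcal P$. Moreover, since $|\ell(q)-\ell(q')|\le\sum_x|q_x-q'_x|$,
\begin{equation}\label{psi0}
|\psi(0)-\theta_A|\le\Delta.
\end{equation}

The number $S$ of exceedances differs from $S^*$ only if some site lies in two of the sets $B_n$. This has conditional probability at most $\sum_xq_x^2/2$, whose mean is at most $3\mu\bar q\le C(\log k)^4/k$. For $0\le z<1$ we have $z^S=(1-z)\sum_{t\ge0}z^t\mathbf 1_{\{S\le t\}}$. The uniform error of the empirical generating function is therefore at most that of the empirical distribution function, which has mean $O(h^{-1/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Hence
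$$\eta=\sup_{0\le z\le1}\Big|\frac1h\sum_{i=h+1}^{2h}z^{S_i}-e^{-\mu\psi(z)}\Big|\quad\text{satisfies}\quad E\eta\le Ck^{-1/2}.$$

By Markov's inequality, the event $\{\Delta\le1,\ 2\eta\le k^{-3/8}\}$ fails with probability at most $2r^{-1/2}+Ck^{-1/8}$. On this event $|e^{-\mu\widehat\psi}-e^{-\mu\psi}|\le2\eta$ on $[0,1]$. Put $s=\min\{1,\log k/(8\mu)\}$. On $[1-s,1]$ both $\psi$ and $\widehat\psi$ take values in $[0,2s]$, so there
$$|\widehat\psi-\psi|\le2\eta\,e^{2\mu s}/\mu\le k^{-1/8}.$$
Lemma \ref{cont} and \eqref{mu} give
$$|\widehat\psi(0)-\psi(0)|\le8\exp\Big(-\frac{s\log k}{8\pi}\Big)\le8\exp\big(-c\min\{\log k,(\log\kappa)^2\}\big).$$
In all cases $|\widehat\theta_A-\theta_A|\le2$. Together with \eqref{psi0}, this yields
$$E|\widehat\theta_A-\theta_A|\le C\big(r^{-1/2}+k^{-c}+e^{-c(\log\kappa)^2}\big).$$
Since $\kappa\le(\log k)^2$, each term is at most $C\log\kappa/\sqrt\kappa$. \qed

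\section*{Appendix B: Proofs for Section 3}
\setcounter{section}{2}\setcounter{equation}{0}

\subsection*{Proof of Lemma \ref{ranks}}

Let $\widehat\theta$ be an estimator, which we may take with values in $[0,1]$, and let $\delta>0$. Let $L(t)=1/(1+e^{-t})$. Choose an integer $M\ge Nk^2/\delta$, and choose $b$ with $kN\int_0^1|L^{-1}(v)|\,dv\le2b\delta$. For an array $\mathbf n=(n_{ix})$ of positive integers put
$$\bar\theta(\mathbf n)=E\,\widehat\theta\big((n_{ix}+L(\xi_{ix}))_{i,x}\big),$$
where the $\xi_{ix}$ are independent and uniform on $[-b,b]$.

The product Ramsey theorem (\cite{GRS}, Section 5.1) states that, for any finite coloring of the $N$-tuples of $k$-element subsets of $\mathbb N$, there are $N$ sets of size $M$ such that all tuples of $k$-element subsets drawn from them, one from each, have the same color. Color a tuple by the list of the values $\lfloor\bar\theta/\delta\rfloor$ at its $(k!)^N$ arrangements. We obtain sets $\{s_{x,1}<\dots<s_{x,M}\}$, $x\in A$, and a function $\widetilde\theta$ of the ranks with values in $[0,1]$. It satisfies $|\bar\theta-\widetilde\theta|\le\delta$ whenever the entries at each site $x$ are distinct elements of the set of $x$.

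Take independent variables $\xi'_{x,l}$, uniform on $[-b,b]$, and define strictly increasing maps by
$$g_x\Big(\frac{l-1+v}{M}\Big)=s_{x,l}+L\big(L^{-1}(v)+\xi'_{x,l}\big),\qquad l=1,\dots,M,\quad0<v<1.$$
For $Z\in\mathcal C$ and every value of $\xi'$, the field $g_x(F_x(Z(x)))$ has continuous margins and the same copula as $Z$. So it belongs to $\mathcal C$ and has the same index.

Write $F_x(Z^{(i)}(x))=(l_{ix}-1+v_{ix})/M$; each $v_{ix}$ is uniform. With probability at least $1-\delta$, the numbers $l_{1x},\dots,l_{kx}$ are distinct at every site. Given the data, the variables $L^{-1}(v_{ix})+\xi'_{x,l_{ix}}$ are then independent. Their joint law is within $\sum_{i,x}|L^{-1}(v_{ix})|/(2b)$ of that of $(\xi_{ix})$ in total variation, and this bound has mean at most $\delta$. Averaging over $\xi'$ and using Jensen's inequality, we find that the risk of $\widetilde\theta$ at $Z$ is at most the maximal risk of $\widehat\theta$ over $\mathcal C$ plus $3\delta$. \qed

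\subsection*{Proof of Lemma \ref{fejer}}

Put $M=Km$ and $d=M-m$, and let $F(\varphi)=\sum_{|a|<d}(1-|a|/d)e^{ia\varphi}\ge0$ be the Fej\'er kernel. For $e=0,1$, give the weight $F(\varphi)/M$ to each of the points $\varphi=(2l+e)\pi/M$, $0\le l<M$. Let $\rho_e$ be the image of this measure under
$$j(\varphi)=1/K+KM^2(1-\cos\varphi).$$
The mean over $M$ equally spaced points equals the mean over the circle for every trigonometric polynomial of degree less than $M$. This applies to $Fj^p$ for $0\le p\le m$. So $\rho_0$ and $\rho_1$ are probability measures with the same first $m$ moments, and their mean is $1/K+KM^2/d\le3K^2m$. Finally, $\rho_0(\{1/K\})=F(0)/M=1-1/K$, and on the support of $\rho_1$ we have $j\ge KM^2(1-\cos(\pi/M))\ge2K$. \qed

\subsection*{Proof of Proposition \ref{indist}}

Throughout, $N$ is large. Put $j^*=3K^3m^2$ and $\nu_s=(1-s)\nu_0+s\nu_1$ for $0\le s\le1$. These measures are supported by $[1/K,j^*]$ and satisfy
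\begin{equation}\label{moments}
\nu_s((0,\infty))\le K,\qquad\int j\,\nu_s(dj)=1,\qquad\int j^2\,\nu_s(dj)\le5K^3m.
\end{equation}
Since $j^*=o(N)$, formula \eqref{epsshock} gives $\theta_A=(1+o(1))\int(1-e^{-j})\,\nu_e(dj)$. For $e=0$ the integral is at least $(1-1/K)^2K(1-e^{-1/K})$, which tends to $1$. For $e=1$ it is at most $1/(2K)$. This proves the first assertion.

The ranks of fewer replicates are determined by the ranks of more, so we may take $k=k_N$. We choose $\lambda=N/k$, so that $\lambda\sim K^{10}m^2$. Call a quantity \emph{negligible} if it is $O(N^{-a})$ for every $a$, uniformly in the choices of $f,s,i,t$ below.

\medskip\noindent\emph{Step 1. Reduction to one additional shock.}
Let $f$ be a function of the ranks with $|f|\le1$. Replace it by $0$ if some $X^{(i)}(x)\ge N^2$. This changes its expectation negligibly, because each $X^{(i)}(x)$ is exponential with rate at least $1/(2k)$.

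We use the following perturbation formula (\cite{LP}, Theorem 19.1). If $\Pi_s$ is a Poisson process with finite intensity $(1-s)\Lambda_0+s\Lambda_1$ and $F$ is bounded and measurable, then
$$\frac{d}{ds}EF(\Pi_s)=\int E[F(\Pi_s+\delta_y)-F(\Pi_s)]\,(\Lambda_1-\Lambda_0)(dy).$$
Apply it to the shocks of the $k$ replicates in $[0,N^2)$, with $F$ the conditional mean of $f$. Let $\Phi(j)=\Phi_{s,i,t}(j)$ be the expectation of $f$ under $\nu_s$ when a shock $(t,j)$ is added to replicate $i$. Then
$$\frac d{ds}E_sf=\Big(1-\frac1K\Big)\lambda\sum_{i=1}^k\int_0^{N^2}\int\frac{\Phi(j)-\Phi(0)}{j}\,(\rho_1-\rho_0)(dj)\,dt.$$
As $\lambda kN^2=N^3$, it suffices to show that
\begin{equation}\label{goal}
\int\frac{\Phi(j)-\Phi(0)}{j}\,(\rho_1-\rho_0)(dj)\quad\text{is negligible.}
\end{equation}
Fix $s,i,t$. We shall approximate $\Phi$ by a polynomial of degree less than $m$.

\medskip\noindent\emph{Step 2. Words.}
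Let $I=[\lfloor t\rfloor,\lfloor t\rfloor+1)$. We shift time so that $I=[0,1)$, and write $H_l$ for the restriction to $I$ of the shock measure of replicate $l$. Almost surely all shock times are distinct and differ from $t$.

The \emph{word} at a site is the list of the replicates that hit it during $I$, in the order of their first hits in $I$. The value of $f$ is determined by the words and by the hits outside $I$. The latter are independent of everything in $I$. Averaging over them turns $f$ into a function $\bar f$ of the words, with $|\bar f|\le1$.

Condition on $H_l$, $l\ne i$. Let $p_\emptyset$ be the law of the word at one site when replicate $i$ does not hit it during $I$. Let $p_u$ be its law when the first hit of $i$ in $I$ is at $u$. Here and below, $u$ is not a shock time of another replicate. If replicate $i$ has shock measure $\eta$ on $I$, the words at the different sites are independent with common law
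\begin{equation}\label{Peta}
P_\eta=e^{-\eta(I)/N}p_\emptyset+\sum_ue^{-\eta([0,u))/N}\big(1-e^{-\eta(\{u\})/N}\big)p_u.
\end{equation}
Therefore
$$\Phi(j)=E\,\Gamma(H_i+j\delta_t),\qquad\text{where}\qquad\Gamma(\eta)=\sum_{(w_x)}\bar f\big((w_x)_{x\in A}\big)\prod_{x\in A}P_\eta(w_x).$$
These formulas also define $P_\eta$ and $\Gamma(\eta)$ for complex measures $\eta$ with finitely many atoms, and $\Gamma$ is an entire function of the masses of the atoms.

\medskip\noindent\emph{Step 3. A good event.}
For $l\ne i$, let $y_l=1-e^{-H_l(I)/N}$ be the probability that replicate $l$ hits a given site during $I$. Let $G_l$ be the distribution function of its first hit given that there is one, with $G_l(u)=u$ if $y_l=0$. Put $D_l=\sup_{u\in I}|G_l(u)-u|$.

Write $h_l=H_l(I)$ and $\zeta_l=\sup_{u\in I}|H_l([0,u])-\lambda u|$. By Doob's inequality and \eqref{moments}, $E\zeta_l^2\le20\lambda K^3m$. If $h_l>0$, then $D_l'=\sup_u|H_l([0,u])/h_l-u|$ is at most $\min\{1,2\zeta_l/h_l\}$. Considering separately the cases $\zeta_l\le\lambda/2$ and $\zeta_l>\lambda/2$, we also get $D_l'\le4\zeta_l/\lambda$. Thus $h_lD_l'^2\le8\zeta_l^2/\lambda$. The inequality $0\le(1-e^{-av})/(1-e^{-a})-v\le a$, valid for $a>0$ and $0\le v\le1$, shows that $D_l\le D_l'+h_l/N$. So
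$$y_lD_l^2\le\frac{16\zeta_l^2}{\lambda N}+\frac{2h_l^3}{N^3},\qquad E\sum_{l\ne i}y_lD_l^2\le\frac{CK^3m}{\lambda}\le\frac{C_0}{K^7m},\qquad E\sum_{l\ne i}y_l\le1,$$
with an absolute constant $C_0$.

Divide $I$ into $g=4K^2$ equal cells. We regard the smoothing shocks, which come from the second term of \eqref{nu}, as a separate Poisson process. Their sizes are independent and uniform on $[J,2J]$. Let $\Omega$ be the event that
\begin{enumerate}
\item[(a)] every replicate has at most $N^{1/4}$ shocks in $I$;
\item[(b)] replicate $i$ has at least $m$ smoothing shocks in each cell;
\item[(c)] $\sum_{l\ne i}y_l\le2$ and $\sum_{l\ne i}y_lD_l^2\le2C_0/(K^7m)$.
\end{enumerate}
The counts in (a) are Poisson with mean at most $K\lambda$, and those in (b) are Poisson with mean $2\lambda/(3KJg)\ge K^2m$. So (a) and (b) fail with negligible probability. For (c), replace $y_l$ by $0$ when replicate $l$ violates (a). The summands are then independent and lie in $[0,N^{-1/2}]$. By Chernoff's bound, such a sum with mean at most $v$ exceeds $2v$ with probability at most $\exp(-v\sqrt N/3)$. Hence $P(\Omega^c)$ is negligible.

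On $\Omega$, \emph{mark} the first $m$ smoothing shocks of replicate $i$ in each cell. Denote the $r$th one in cell $b$ by $(u_{rb},j_{rb})$. From now on we condition on all information about the shocks in $I$ except the sizes $j_{rb}$, and assume that $\Omega$ holds. The event $\Omega$ does not involve these sizes, so they remain independent and uniform on $[J,2J]$.

\medskip\noindent\emph{Step 4. The law $p_u$ is almost a polynomial in $u$.}
Let $S$ be the set of replicates other than $i$ that appear in a word. It contains each $l$ independently with probability $y_l$; write $P(S)$ for its law. Call $S$ \emph{regular} if $\sharp S\le K$ and $D_l\le1/(10K)$ for all $l\in S$. We decompose
$$p_u=\alpha_u+\beta_u+\gamma_u.$$
Here $\gamma_u$ is the restriction of $p_u$ to words with irregular $S$. For a word $w$ that contains $i$, has regular $S$ of size $n$ and has $a$ letters before $i$, we put
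$$\alpha_u(w)=P(S)\frac{u^a(1-u)^{n-a}}{a!\,(n-a)!},\qquad\beta_u(w)=p_u(w)-\alpha_u(w).$$
Both vanish on all other words. The value $\alpha_u(w)$ is what $p_u(w)$ would be if the $G_l$ were uniform. So $\sum_w\beta_u(w)=0$, and $\alpha_u(w)$ is a polynomial in $u$ of degree at most $K$. By (c), and because $m\le e^K+1$,
\begin{equation}\label{gamma}
\|\gamma_u\|_1\le\frac{2^{K+1}}{(K+1)!}+100K^2\sum_{l\ne i}y_lD_l^2\le\frac1J.
\end{equation}

To bound $\beta_u(w)$, note that it vanishes if $n=0$. For $n\ge1$, replace the $G_l$ by the uniform law one at a time. Given the other times, the values of the time of $l$ that produce $w$ form an interval. So one replacement changes the conditional probability of $w$ by at most $2D_l$ times the probability that the other $n-1$ times are in the prescribed order. Divide $I$ into $n$ equal parts. Each law involved gives each part a mass at most $2/n$, and there are at most $4^{n-1}$ non-decreasing assignments of $n-1$ letters to the parts. Hence, for all $u$,
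$$|\beta_u(w)|\le\beta^*(w):=2P(S)(8/n)^{n-1}\sum_{l\in S}D_l.$$

Next, let $\eta=H_i+j\delta_t$, with $0\le j\le j^*$ and any values of the $j_{rb}$ in $[J,2J]$. Divide $I$ into $n+1$ equal parts. Each $G_l$, $l\in S$, gives each part a mass at least $1/(2n+2)$. Each part contains at least $g/(2n+2)$ cells, and each cell has $\eta$-mass at least $mJ$. Placing the successive letters of $w$ in the successive parts gives
\begin{equation}\label{background}
\int p_u(w)\,\eta(du)\ge gmJ\,p^*(w),\qquad p^*(w):=P(S)(2n+2)^{-n-1}.
\end{equation}
There are $(n+1)!$ words containing $i$ for each $S$, and $4n\,(n+1)!\,(8/n)^{2n-2}(2n+2)^{n+1}\le C^n$. We sum over the words with regular non-empty $S$ and $P(S)>0$. By the Cauchy--Schwarz inequality and (c),
\begin{equation}\label{chi}
\sum_w\frac{\beta^*(w)^2}{p^*(w)}\le\sum_SP(S)\,C^{\sharp S}\sum_{l\in S}D_l^2\le Ce^{2C}\sum_{l\ne i}y_lD_l^2\le\frac{C'}{K^7m}.
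\end{equation}

\medskip\noindent\emph{Step 5. Perturbations that the words hardly see.}
Let $Q$ be a real polynomial of degree at most $K$. Markov's polynomial inequality states that $\sup_I|Q'|\le2K^2\sup_I|Q|$. Since the cells have length $1/(4K^2)$, it gives $\sup_I|Q|\le2\max_b|Q(u_{rb})|$ for each $r$. By the Hahn--Banach theorem there are real numbers $c_{rb}$, depending only on the times, such that $\sum_b|c_{rb}|\le2$ and the measures
$$\sigma_r=\delta_t-\sum_{b=1}^gc_{rb}\,\delta_{u_{rb}},\qquad r=1,\dots,m,$$
annihilate all polynomials of degree at most $K$.

Let $\eta$ be as in Step 4, and let $\sigma=\sum_rz_r\sigma_r$ with complex $|z_r|\le J$. Then $\sigma(I)=0$, $\int\alpha_u\,\sigma(du)=0$, and $\sigma$ has total variation at most $3mJ$. By (a), the total variation of $\eta+\sigma$ is at most $N^{1/3}$. Expanding the exponentials in \eqref{Peta} and using \eqref{gamma}, we obtain $P_{\eta+\sigma}=P^0+P^1+P^2$, where
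$$P^0=\Big(1-\frac{\eta(I)}N\Big)p_\emptyset+\frac1N\int p_u\,\eta(du),\qquad P^1=\frac1N\int\beta_u\,\sigma(du),\qquad\|P^2\|_1\le\frac{3m}N+\frac{C}{N^{4/3}}.$$
Here $P^0$ is a probability law and $\sum_wP^1(w)=0$. By \eqref{background}, $P^1$ vanishes wherever $P^0$ does, and by \eqref{chi},
$$\sum_w\frac{|P^1(w)|^2}{P^0(w)}\le\frac{(3mJ)^2}{NgmJ}\cdot\frac{C'}{K^7m}\le\frac mN.$$
The Cauchy--Schwarz inequality gives $\|P^0+P^1\|_1^2\le\sum_w|P^0+P^1|^2/P^0\le1+m/N$. So $\|P_{\eta+\sigma}\|_1\le1+5m/N$, and
$$\Big|\Gamma\Big(\eta+\sum_rz_r\sigma_r\Big)\Big|\le e^{5m}\qquad\text{for }|z_1|,\dots,|z_m|\le J.$$
Write $\partial_r$ for the derivative in the direction $\sigma_r$. Cauchy's estimate on this polydisc yields
\begin{equation}\label{cauchy}
\Big|\Big(\prod_{r\in R}\partial_r\Big)\Gamma(\eta)\Big|\le e^{5m}J^{-\sharp R},\qquad R\subset\{1,\dots,m\}.
\end{equation}

\medskip\noindent\emph{Step 6. Integration over the marked sizes.}
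Let $\phi(j)$ be the mean of $\Gamma(H_i+j\delta_t)$ over the sizes $j_{rb}$. For every $r$, the definition of $\sigma_r$ gives
$$\frac{\partial}{\partial j}=\partial_r+\sum_bc_{rb}\frac{\partial}{\partial j_{rb}}.$$
To compute $\phi^{(m)}$, use this identity once for each $r=1,\dots,m$ and expand the product. In each term, every variable $j_{rb}$ appears in at most one factor $\partial/\partial j_{rb}$. Averaging over that variable replaces the factor by $1/J$ times the difference of the values at $j_{rb}=2J$ and $j_{rb}=J$. The remaining derivatives are bounded by \eqref{cauchy}. Since $\sum_b|c_{rb}|\le2$,
$$|\phi^{(m)}(j)|\le e^{5m}\Big(\frac1J+\frac4J\Big)^m,\qquad0\le j\le j^*.$$
By Taylor's formula, $(\phi(j)-\phi(0))/j$ differs on $(0,j^*]$ from a polynomial of degree less than $m$ by at most
$$\frac1{m!}\Big(\frac{5e^5j^*}{J}\Big)^m\le\Big(\frac{5e^6j^*}{mJ}\Big)^m=\Big(\frac{15e^6}{K}\Big)^m.$$
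This is negligible, because $m\ge\log N$ and $K\to\infty$. The measure $\rho_1-\rho_0$ annihilates the polynomial. Finally, $|\Gamma|\le1$ on positive measures and $j\ge1/K$ on the supports of $\rho_0$ and $\rho_1$. So $\Omega^c$ contributes at most $4KP(\Omega^c)$ to the integral in \eqref{goal}. This proves \eqref{goal} and the proposition. \qed

\subsection*{Proof of Theorem \ref{threshold}}

For (i), apply Proposition \ref{upper} with $k'=\min\{k,N\}$ replicates. Since $\log k'\sim\log N$, we have $k'(\log k')^2/N\to\infty$.

For (ii), let $\theta_0,\theta_1$ be the indices of the two fields of Proposition \ref{indist}, and let $v$ be the total variation distance between the laws of their ranks. The risks of any function of the ranks at these two fields add up to at least $(\theta_0-\theta_1)(1-v)$, which tends to $1$. Lemma \ref{ranks} completes the proof. \qed

\subsection*{Proof of Corollary \ref{grid}}

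For the first claim, choose integers $b_n\to\infty$ so slowly that $b_nl_n=o(n)$ and $k(\log l_n)^2/(b_nl_n)^2\to\infty$. Cover all but $o(n^2)$ sites by squares of side $b_nl_n$ at mutual distance at least $l_n$. Extremal coefficients are monotone, subadditive, and additive over these squares. So $\theta_{A_n}$ is uniformly within $o(1)$ of the mean of the indices of the squares. Each of these can be estimated with uniformly vanishing risk, by Theorem \ref{threshold}(i).

For the second claim, cover all but $o(n^2)$ sites by disjoint squares of side $l_n$. On the squares place independent copies of the shock field of $\nu_e$ for $l_n^2$ sites, and place independent variables at the remaining sites. For $e=0,1$ these fields belong to $\mathcal C_n$, and their indices tend to $1$ and $0$. For large $n$ we have $k\le k_{l_n^2}$. So the distance between the laws of the ranks is $O(n^2l_n^{-2a})$ for every $a$, and tends to $0$. We conclude as in Theorem \ref{threshold}(ii). \qed

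\section*{Appendix C: Proofs for Section 4}
\setcounter{section}{3}\setcounter{equation}{0}

\subsection*{Proof of Lemma \ref{bias}}

Assume $B\ne\emptyset$. Form $3d+2$ disjoint groups of $n$ replicates, where $n$ is odd, $n\ge ck$ and $n\ge4s$. Constants may depend on $d$.

\medskip\noindent\emph{A polynomial weight.}
Let $\delta=2U-1$, where $U$ is the median of $n$ independent uniform variables. The density of $\delta$ is proportional to $(1-\delta^2)^{(n-1)/2}$. It is at most $C\sqrt n$ everywhere, and at least $c\sqrt n$ for $|\delta|\le1/(2\sqrt n)$. Also $E\delta^2\le1/n$ and
\begin{equation}\label{beta}
E\delta^{2l}=\prod_{p=0}^{l-1}\frac{2p+1}{n+2p+2}\le\Big(\frac{2l}n\Big)^l.
\end{equation}
Let $\mathsf T_s$ be the Chebyshev polynomial of degree $s$, and put $Q(y)=(\mathsf T_s(y)/(sy))^4$. Since $s$ is odd, $Q$ is a non-negative polynomial of degree $4s-4$. The absolute values of its coefficients add up to at most $81^s$. From $|\mathsf T_s(y)|=|\sin(s\arcsin y)|$ we get $Q(y)\ge(2/\pi)^4$ for $|y|\le1/s$, and $Q(y)\le\min\{1,|sy|^{-4}\}$ for $|y|\le1$. For $|y|\ge1$ we have $Q(y)\le(2|y|)^{4s}$.

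Take $a=8\sqrt{s/n}$. These bounds give $EQ(\delta/a)\ge c/\sqrt s$ and
$$E|\delta|Q(\delta/a)\le C\sqrt n\,\frac{a^2}{s^2}+\Big(\frac2a\Big)^{4s}\big(E\delta^2\,E\delta^{8s}\big)^{1/2}\le\frac{C}{s\sqrt n}+\frac{4^{-s}}{\sqrt n}.$$
So the polynomial $p(\delta)=Q(\delta/a)/EQ(\delta/a)$ satisfies
\begin{equation}\label{kernel}
p\ge0,\qquad Ep(\delta)=1,\qquad E|\delta|p(\delta)\le C/\sqrt{ns}.
\end{equation}

\medskip\noindent\emph{Estimating the weight from ranks.}
Assign two groups to each $x\in B$. Let $z_x$ be the median at $x$ of the first group, and put $\delta_x=2F_x(z_x)-1$. The $\delta_x$ are independent copies of $\delta$. For each replicate of the second group, record $+1$ if its value at $x$ is at most $z_x$, and $-1$ otherwise. Given $\delta_x$, these signs are independent with mean $\delta_x$.

For $1\le l<4s$, let $Y_l$ be the product of the means of $l$ disjoint blocks of $\lfloor n/l\rfloor$ signs, and put $Y_0=1$. Then
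$$E(Y_l\mid\delta_x)=\delta_x^l,\qquad E(Y_l^2\mid\delta_x)\le(\delta_x^2+8s/n)^l.$$
By \eqref{beta} and Minkowski's inequality, $E(\delta_x^2+8s/n)^l\le a^{2l}$ for $l\le4s$. Hence $EY_l^2\le a^{2l}$ and $E\delta_x^2Y_l^2\le a^{2l+2}$. Replacing each power $\delta_x^l$ in $p(\delta_x)$ by $Y_l$, we obtain a statistic $\widehat p_x$ with
\begin{equation}\label{phat}
E(\widehat p_x\mid\delta_x)=p(\delta_x),\qquad E\widehat p_x^{\,2}\le C^s,\qquad E\delta_x^2\widehat p_x^{\,2}\le C^s/n.
\end{equation}

\medskip\noindent\emph{The estimator.}
Put $v=2^{-\epsilon_B}=P(F_x(Z(x))\le1/2,\ x\in B)$, so that $v\ge2^{-d}$. Let $\widehat v$ be the proportion of the replicates of a further group with $Z(x)\le z_x$ for all $x\in B$. Given the previous groups, its mean is within $\sum_x|\delta_x|$ of $v$, and its variance is at most $1/n$. From the remaining groups form an independent copy of $\widehat v$, with its own medians, and let $\widetilde v$ be its projection on $[2^{-d},1]$. Then $E(\widetilde v-v)^2\le C/n$. Define
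$$\widehat\epsilon_B=-\frac1{\log2}\Big(\log\widetilde v+\frac{\widehat v-\widetilde v}{\widetilde v}\prod_{x\in B}\widehat p_x\Big).$$
This is a function of the ranks at the sites of $B$.

By \eqref{kernel} and \eqref{phat}, the conditional mean of the bracket given $\widetilde v$ is within $C/\sqrt{ns}$ of $\log\widetilde v+(v-\widetilde v)/\widetilde v$. This in turn is within $C(\widetilde v-v)^2$ of $\log v$. Since $s\le n$, the bound on the bias follows. Finally, by \eqref{phat} and the independence of the pairs $(\delta_x,\widehat p_x)$,
$$E(\widehat\epsilon_B-\epsilon_B)^2\le\frac Cn+C\,E\Big[\Big(\frac1n+\sum_{x\in B}\delta_x^2\Big)\prod_{x\in B}\widehat p_x^{\,2}\Big]\le\frac{C^s}{n},$$
which is the second bound. \qed

\subsection*{Proof of Theorem \ref{local}}

\emph{Upper bound.} We may assume that $k$ exceeds a constant depending on $D$, because otherwise $k\log N\le k^2$ is bounded. Insert the estimators of Lemma \ref{bias}, with $d=D+1$, in \eqref{localformula}. Two summands are independent when their sites are at graph distance greater than $3$. So the resulting estimator has bias at most $C/\sqrt{ks}$ and variance at most $C^s/(kN)$.

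Let $s$ be the largest odd integer not exceeding $\max\{1,c_0\log N\}$, where $c_0=c_0(D)$ is small. Since $\log N\le k$, the lemma applies, and $C^s\le C\sqrt N$. The risk is then at most
$$C(k\log N)^{-1/2}+Ck^{-1/2}N^{-1/4}\le C(k\log N)^{-1/2}.$$

\medskip\noindent\emph{Lower bound.} The graph has at least $N/2$ edges, and therefore at least $N/(4D)$ disjoint edges. On each of these edges $\{x,y\}$, independently, take
$$1/Z(x)=\min\{E_0,(1+a)E_1\},\qquad1/Z(y)=\min\{E_0,E_2\},$$
with independent standard exponential variables $E_l$ and a parameter $|a|\le1/2$ that depends on the edge. Put independent unit Fr\'echet variables at the other sites. This field belongs to $\M(A,G)$, and its margins are Fr\'echet with unit shape. With $a_-=\max\{-a,0\}$, a direct computation gives
$$\epsilon_{\{x,y\}}=2-\min\Big\{\frac{1+a}{2+a},\frac12\Big\}=\frac32+\frac{a_-}{4+2a}.$$

We may let the statistician observe all replicates of $E_0$, $(1+a)E_1$ and $E_2$. Let $L_a$ be the likelihood ratio of these observations for one edge, with respect to $a=0$. Under $a=0$,
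\begin{equation}\label{LL}
E(L_aL_{a'})=(1-aa')^{-k}=\sum_{l\ge0}\binom{k+l-1}{l}(aa')^l.
\end{equation}

Put $s=\lceil\log N\rceil\le k$ and $b=\sqrt{s/k}/20$. By Bernstein's theorem, the uniform distance on $[-1,1]$ between $|y|$ and the polynomials of degree at most $s+1$ is at least $c/s$ (see \cite{CL}). By duality there is a signed measure $\tau$ on $[-b,b]$, of total variation one, which annihilates these polynomials and satisfies $\int a_-\,\tau(da)\ge cb/s$. The measure $(1+a/2)\tau(da)$ annihilates the polynomials of degree at most $s$. Its positive and negative parts therefore have the same mass, which is at most one. Normalizing them gives probability measures $\pi_1,\pi_0$ with the same first $s$ moments and with
$$\int\frac{a_-}{4+2a}\,(\pi_1-\pi_0)(da)\ge\frac{cb}{4s}.$$
By \eqref{LL},
$$E\Big(\int L_a\,(\pi_1-\pi_0)(da)\Big)^2\le4\sum_{l>s}\Big(\frac{e(k+l)b^2}{l}\Big)^l\le4\sum_{l>s}e^{-4l}\le N^{-4}.$$

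Draw the parameters of the edges independently, either all from $\pi_0$ or all from $\pi_1$. The two resulting laws of the data are within $1/N$ in total variation. The two means of $\theta_A$ differ by at least $cb/s$, with $c=c(D)$, and its standard deviation under either prior is at most $b/\sqrt N$. If $N\ge N_0(D)$, Chebyshev's inequality shows that, under either prior, $\theta_A$ is within $cb/(4s)$ of its mean with probability at least $9/10$.

Given an estimator, decide in favor of the prior whose mean is nearer to it. The two error probabilities of this test add up to at least $1-1/N$. So, under one of the priors, the estimator errs by at least $cb/(4s)$ with probability at least $1/4$. Since $b/s=1/(20\sqrt{ks})$, this proves the lower bound for $N\ge N_0$.

If $N<N_0$, compare $a=0$ with $a=-1/(2\sqrt k)$ on a single edge. By \eqref{LL}, the chi-square distance is at most $1/3$, while the indices differ by at least $c/(N_0\sqrt k)$. This gives the same bound. \qed

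\end{document}
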